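# ON THE CONVERGENCE OF THE SUPPORTING HYPERPLANE METHOD

Claude

*Autonomous unpublished manuscript*

MATHEMATICS

UDC 519.3

**Abstract.** We give a short proof of Kaplan's theorem: when a linear function is maximized by the supporting hyperplane method over a compact convex subset of $R^n$ with nonempty interior, every limit point of the iterates is a solution. The proof applies the definition of convexity once, to the intersection of all the approximating polyhedra. It needs no Minkowski functional, no subgradients, and no normalization or estimate of the cuts.

Let $X\subset R^n$ be a compact convex set with nonempty interior, and let $f(x)=(c,x)$. The problem is to find a point of $X$ at which $f$ takes the value $M=\max_{x\in X}f(x)$.

The method of Kaplan [1], also published by Veinott [2], starts from an interior point $x^*$ of $X$ and a bounded polyhedron $\Omega_0\supset X$. At step $k=0,1,2,\dots$ one takes any maximizer $y^k$ of $f$ on $\Omega_k$, and stops if $y^k\in X$. Otherwise, let $x^k$ be the boundary point of $X$ on the ray from $x^*$ through $y^k$. One chooses any $\eta_k\ne0$ for which the half-space

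$$H_k=\{x:(\eta_k,x-x^k)\ge0\}$$

contains $X$, and puts $\Omega_{k+1}=\Omega_k\cap H_k$.

The sets $\Omega_0\supset\Omega_1\supset\dots$ are closed and convex, and all of them contain $X$. Hence

$$f(y^k)\ge M. \tag{1}$$

In particular, if the process stops, its last point is a solution. From now on we suppose that it does not stop.

We place the origin at $x^*$, which changes $f$ only by a constant. Since the segment $[0,x^k]$ lies in $X$ and $y^k$ does not,

$$x^k=\lambda_k y^k,\qquad 0<\lambda_k<1. \tag{2}$$

The following statements contain Theorems 1 and 2 of [1], under the same hypotheses.

**Theorem 1.** *If a subsequence $\{y^{k_j}\}$ converges to $\bar y$, then $\{x^{k_j}\}$ also converges to $\bar y$. Consequently $\bar y\in X$.*

**Proof.** The set $\Omega=\bigcap_k\Omega_k$ is convex and contains $X$. It contains $\bar y$, because each $\Omega_k$ is closed and contains $y^k,y^{k+1},\dots$ No $x^k$ is an interior point of $\Omega$, because $\Omega\subset H_k$ and $x^k$ lies on the boundary of $H_k$.

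Let $\lambda\in[0,1]$ be any limit point of $\{\lambda_{k_j}\}$. By (2), $\lambda\bar y$ is a limit point of $\{x^{k_j}\}$, so it is not an interior point of $\Omega$ either. But by convexity

$$\lambda\bar y+(1-\lambda)X\subset\Omega, \tag{3}$$

and for $\lambda<1$ the left side is a neighborhood of $\lambda\bar y$, since $X$ is a neighborhood of $0$. Therefore $\lambda=1$.

Thus the bounded sequence $\{\lambda_{k_j}\}$ tends to $1$, and $x^{k_j}\to\bar y$ by (2). The points $x^{k_j}$ lie in the closed set $X$, so $\bar y\in X$. ∎

**Theorem 2.** *Each limit point $\bar y$ of $\{y^k\}$ maximizes $f$ on $X$.*

**Proof.** Theorem 1 gives $\bar y\in X$, and (1) gives $f(\bar y)\ge M$. ∎

The other convergence assertions of [1] follow at once. Since $\Omega_0$ is compact, every subsequence of indices has a further subsequence along which $y^k$ converges. By the two theorems, $x^k$ and $y^k$ tend along it to the same solution. Hence both bounds in

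$$f(x^k)\le M\le f(y^k)$$

tend to $M$. If there is only one solution, the whole sequences $\{x^k\}$ and $\{y^k\}$ converge to it.

We now compare the proof with earlier ones. The method belongs to the family of cutting-plane methods begun by Cheney and Goldstein [3] and Kelley [4]. General convergence theories covering Veinott's version are given by Topkis [5] and by Eaves and Zangwill [6]. Kaplan reaches the theorems through a concave function built from the Minkowski functional of $X$, and three lemmas on its supporting functionals. The closest later work is that of Serrano, Schwarz and Gleixner [7, Section 5]. They show that the normalized cuts are subgradient cuts for the Minkowski functional, and then invoke the convergence theorem for Kelley's method with nondifferentiable constraints.

The shortest form of the earlier argument that I know results from writing out Kelley's estimate and suppressing the Minkowski functional. It has three steps.

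1) One checks that $(\eta_k,x^k)<0$, so that the cut can be rescaled to read $(a_k,x)\le1$, with $(a_k,x^k)=1$.

2) From a ball of radius $r$ about $0$ contained in $X$, one derives the uniform bound $\|a_k\|\le1/r$.

3) One bounds the violation of the cut by the distance to a later iterate,

$$0<\lambda_k^{-1}-1\le(a_k,y^k-y^l)\le\|y^k-y^l\|/r\qquad(l>k),$$

and lets $k$ and $l$ run through a convergent subsequence.

This form is also short, and it yields a quantitative estimate, which the theorems do not require. The proof above dispenses with all three steps, and the inclusion (3) takes their place. It does not measure the depth of a cut, or even verify that the cut removes $y^k$. All it uses about $H_k$ is that this is a closed convex set containing $X$ and having $x^k$ on its boundary.

The ingredients themselves are classical. The inclusion (3) is the usual proof that a segment from an interior point of a convex set to another point of the set stays in the interior, except possibly at its far end [8, Theorem 6.1]. That a limit point satisfies all the cuts is a standard observation. The intersection of all relaxations also appears in other convergence questions, for example in [9, Section 3.2]. What is contributed here is the application of the segment property to $\Omega$, whose boundary contains all the points $x^k$. I have not seen this argument elsewhere, although I have not examined the full texts of [2–6].
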